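\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[parfill]{parskip}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\rank}{\textup{rank}}
\newcommand{\risk}{\textup{Risk}}
\newcommand{\op}{\textup{op}}

\title{A Square-Root Price for Efficiency:\\ Completing Matrices of Low Permutation-Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the completion of an $n\times n$ matrix that is a sum of $\rho$ monotone matrices, each with its own unknown row and column orders, when a fraction $p$ of the entries is observed with noise. Shah, Balakrishnan and Wainwright introduced this model. They found the minimax rate $\rho/(np)$, up to logarithms, and gave an efficient estimator with rate $\rho/\sqrt{np}$. The best rate attainable efficiently was left open. We show that it is the square root of the minimax rate, in the following sense. Singular value thresholding attains $\sqrt{\rho\log(1+\rho)/(np)}$. Under the planted clique conjecture, no polynomial-time estimator improves the exponent of $n$, even for $\rho=2$ and full observation. For estimators of polylogarithmic degree, we prove the unconditional lower bound $\min\{1,\sqrt{\rho/(np)}\}$, up to logarithms. It holds for all $p$ when $2\le\rho\le\sqrt n$, and for all $\rho\ge2$ when $p\le1/\sqrt n$. The hard instances are sums of threshold matrices whose supports form a hidden tiling indexed by a finite affine plane.
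\end{abstract}

\section{Introduction}\label{sec:intro}

Order constraints are a common replacement for parametric assumptions in ranking, crowdsourcing and recommendation \citep{chatterjee2015,shah2017,mao2020}. Call a matrix in $[0,1]^{n\times n}$ \emph{monotone} if its rows and columns can be permuted so that the entries are nondecreasing along every row and every column. We consider the model of \citet{shah2019},
\begin{equation}\label{eq:model}
M=Q_1+\cdots+Q_\rho\in[0,1]^{n\times n},\qquad Q_1,\ldots,Q_\rho\text{ monotone}.
\end{equation}
Each summand represents a latent feature that orders the users and the items in its own way. The smallest possible $\rho$ is the \emph{permutation-rank} of $M$. It is at most the nonnegative rank, and it can equal one for a matrix of full rank. Given noisy observations of a fraction $p$ of the entries, we ask two questions.
\begin{itemize}[leftmargin=*]
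\item Q1 [Efficient rate]. What is the smallest estimation error attainable in polynomial time?
\item Q2 [Sample size]. Do efficient estimators need more entries than unrestricted ones in order to be consistent?
\end{itemize}

\subsection{Inadequacies of existing guarantees}
\citet{shah2019} proved that the minimax mean squared error under \eqref{eq:model} is of order $\rho/(np)$, up to logarithms. Their optimal estimator searches over permutations. They also proved that singular value thresholding (SVT) has error $O(\rho/\sqrt{np})$. The two bounds differ by a factor of $\sqrt{np}$, and they ask for about $n\rho$ and $n\rho^2$ observations respectively. We know of no later improvement for $\rho\ge2$. Two neighboring lines of work point in opposite directions.

The first concerns $\rho=1$. With full observation, SVT has error $n^{-1/2}$ there too \citep{shah2017}, but sorting methods do better. The error was reduced to $n^{-3/4}$ by \citet{mao2020} and to $n^{-5/6}$ by \citet{liu2020} and \citet{pilliat2024}, up to subpolynomial factors. One might expect similar gains for a sum of two monotone matrices.

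The second concerns lower bounds for low-degree polynomials. \citet{luo2024} obtained such bounds for block models, and \citet{berenfeld2024} for permuted banded matrices. These hard instances have, after a shift, bounded permutation-rank (see Example~\ref{ex:blocks} for block models). They suggest a barrier at $n^{-1/2}$, but they do not show how the error grows with $\rho$.

\subsection{Our contributions}
We show that the efficient rate is $\sqrt{\rho/(np)}$. Table~\ref{tab:rates} lists the results and the sense in which each lower bound holds.

\begin{table}[h]
\centering
\begin{tabular}{l|l|l|l}
Estimators & Error & Range & Source\\\hline
Unrestricted & $\asymp\rho/(np)$ & all $\rho$ & \citet{shah2019}\\
SVT & $\lesssim\rho/\sqrt{np}$ & all $\rho$ & \citet{shah2019}\\\hline
SVT & $\lesssim\sqrt{\rho/(np)}$ & all $\rho$ & Theorem~\ref{thm:upper}\\
Polynomial time$^*$ & $\ge n^{-1/2-o(1)}$ & $\rho\ge2$ & Theorem~\ref{thm:clique}\\
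Polylogarithmic degree & $\gtrsim\sqrt{\rho/(np)}$ & $2\le\rho\le\sqrt n$ & Theorem~\ref{thm:degree}
\end{tabular}
\caption{Mean squared error, omitting logarithms and truncation at one. $^*$Assuming the planted clique conjecture.}\label{tab:rates}
\end{table}

On the algorithmic side, we improve the known guarantee by nearly $\sqrt\rho$. The estimator is still SVT, and the gain comes from a sharper low-rank approximation of \eqref{eq:model}. This answers Q2: up to logarithms, $n\rho$ observations suffice for consistency in polynomial time, as they do without computational constraints.

On the hardness side, we show that the gains available for one monotone matrix disappear for two. That reduction adapts an idea of \citet{kothari2023}. Our main technical result is the matching dependence on $\rho$ and $p$. It requires a new family of hard instances, built from an affine plane, and a bound on their joint cumulants.

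\subsection{Notation}
Let $[n]=\{1,\ldots,n\}$ and $a\wedge b=\min(a,b)$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. Logarithms are natural. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_\op$. Rows and columns are regarded as $2n$ distinct \emph{vertices}, so that an entry $e=(i,j)$ is an edge. The joint cumulant of bounded complex random variables is
\begin{equation}\label{eq:cumulant}
\kappa(V_1,\ldots,V_r)=\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{P\in\pi}\E\prod_{l\in P}V_l,
\end{equation}
where $\pi$ ranges over the partitions of $[r]$. The absolute values of the coefficients in \eqref{eq:cumulant} sum to at most $r^r$.

\section{Model and proof overview}\label{sec:overview}
Let $\cP(\rho)$ be the set of matrices of the form \eqref{eq:model}, and assume $n\ge4$. Each entry belongs to the observed set $\Omega$ independently with known probability $p\in(0,1]$. We observe independent variables
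\[
Y_e\sim\text{Bernoulli}(M_e),\qquad e\in\Omega .
\]
This is the observation model of \citet{shah2019}. The worst-case risk of an estimator is
\[
\risk_\rho(\hat M)=\sup_{M\in\cP(\rho)}\frac1{n^2}\E\|\hat M-M\|_F^2 .
\]

The upper bound uses the fact that the summands in \eqref{eq:model} are nonnegative and have a bounded sum. Their entries therefore total at most $n^2$, however large $\rho$ is. We approximate each summand from below with a small relative error. The errors add up in the entrywise $\ell_1$ norm, and only then do we pass to the Frobenius norm.

The lower bounds start from the identity
\begin{equation}\label{eq:identity}
\one\{z\ge z'\}+\one\{z\le z'\}=1+\one\{z=z'\}.
\end{equation}
Give each row a label $z$ and each column a label $z'$. Both threshold matrices on the left are monotone, and each reveals the order of the labels. Their sum retains only equalities. It consists of many small blocks, which are hard to locate.

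To make use of $\rho$ summands, we cut the matrix into about $\rho/2$ rectangular tiles and apply \eqref{eq:identity} within each tile. A known grid of tiles is not hard enough. Running SVT on each tile separately would give error of order $\rho^{1/4}/\sqrt{np}$. The tiles must therefore be hidden as well. We index them by the points of an affine plane and assign a random line to each row and each column. Two rows then typically share exactly one tile, so their overlap carries little information about their lines.

\section{Structural properties of low permutation-rank matrices}\label{sec:structure}
This section gives the approximation result behind the upper bound and the construction behind the lower bounds. All proofs are in Section~\ref{sec:proofs}.

\subsection{Low-rank approximation}
\begin{prop}[Approximation from below]\label{prop:approx}
For every $M\in\cP(\rho)$ and $\eta\in(0,1]$, there is a matrix $B$ with $0\le B\le M$ entrywise such that
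\[
\rank(B)\le\frac{4\rho\log(1+\rho)}{\eta}\qquad\text{and}\qquad\|M-B\|_F^2\le2\eta n^2 .
\]
\end{prop}
The proof groups rows by their sums, as in \citet{chatterjee2015} and \citet{shah2017}. With equally spaced bins, each summand needs accuracy $\eta/\rho$, and the total rank is $\rho^2/\eta$. We use geometric bins instead.

\subsection{Tiled equality matrices}
A \emph{tiling} is a family of rectangles $R_c\times C_c$ that partitions $[n]\times[n]$. The sets $R_c$ and $C_c$ need not be intervals and may be empty. Suppose each vertex $u$ has an integer label $z_u(c)$ for each tile $c$. The associated \emph{equality matrix} is
\begin{equation}\label{eq:X}
X_{ij}=\one\{z_i(c)=z_j(c)\},\qquad\text{where $c$ is the tile containing $(i,j)$}.
\end{equation}

\begin{prop}[Two summands per tile]\label{prop:tiling}
Suppose there are $T$ tiles, $0\le\beta\le\gamma$ and $\beta+\gamma\le1$. Then the matrix with entries $\gamma+\beta X_{ij}$ belongs to $\cP(2T)$.
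\end{prop}

\begin{example}[Disjoint blocks]\label{ex:blocks}
Let $I_1,\ldots,I_q$ be disjoint sets of rows and $J_1,\ldots,J_q$ disjoint sets of columns. Let $M$ equal $1$ on $\bigcup_l I_l\times J_l$ and $1/2$ elsewhere. Then $M\in\cP(2)$. To see this, use one tile and $\beta=\gamma=1/2$. Give label $l$ to $I_l$ and $J_l$, label $0$ to the remaining rows, and label $q+1$ to the remaining columns.
\end{example}

\begin{example}[Affine tiling]\label{ex:affine}
Let $g$ be a prime and $q\ge2$ an integer. Split the field $\F_g$ into two sets $S_{\rm row}$ and $S_{\rm col}$, each of size at least $g/3$. Each vertex $u$ independently draws a line
\[
L_u=\{(x,y)\in\F_g^2\colon y=m_ux+b_u\}.
\]
The intercept $b_u$ is uniform in $\F_g$. The slope $m_u$ is independent of it, and is uniform in $S_{\rm row}$ for a row and in $S_{\rm col}$ for a column. For $c\in\F_g^2$, let $R_c$ and $C_c$ be the rows and the columns whose lines contain $c$. A row line and a column line have different slopes, so they meet in exactly one point. Hence these $g^2$ rectangles form a tiling.

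Draw all labels $z_u(c)$ uniformly from $[q]$, independently of each other and of the lines, and define $X$ by \eqref{eq:X}. Each entry of $X$ is Bernoulli$(1/q)$. We also allow $g=1$. In that case there is one point, every $L_u$ equals that point, and there is one tile.
\end{example}

The next result limits the dependence among the entries in Example~\ref{ex:affine}.

\begin{prop}[Cumulants of the affine tiling]\label{prop:cumulant}
Let $X$ be as in Example~\ref{ex:affine}. Let $e_1,\ldots,e_k$ be $k\ge2$ entries, not necessarily distinct, that together touch $v$ vertices. If $v>k$, then $\kappa(X_{e_1},\ldots,X_{e_k})=0$. Otherwise,
\[
|\kappa(X_{e_1},\ldots,X_{e_k})|\le \frac{k^{13k}}{q}\,(gq)^{2-v}\,\max(1,g/q)^{k-v}.
\]
\end{prop}
The important feature is that each vertex beyond the first two costs a factor $1/(gq)$. The labels alone would give $1/q$. The hidden tiling supplies the additional $1/g$, which becomes the factor $\sqrt\rho$ in the lower bound.

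\section{Efficient completion and its limits}\label{sec:main}

\subsection{Estimation error and sample size}
Let $\tilde Y_e=Y_e/p$ for $e\in\Omega$, and $\tilde Y_e=0$ otherwise. The estimator $\hat M_{\rm SVT}$ computes the singular value decomposition of $\tilde Y$, keeps the terms with singular value above $\tau=C_1\sqrt{n/p}$, and clips the resulting entries to $[0,1]$. Here $C_1$ is a sufficiently large absolute constant. The estimator does not need to know $\rho$.

\begin{thm}[Estimation error]\label{thm:upper}
If $np\ge\log n$, then for every $\rho\ge1$,
\[
\risk_\rho(\hat M_{\rm SVT})\lesssim\sqrt{\frac{\rho\log(1+\rho)}{np}}.
\]
\end{thm}

\begin{cor}[Sample size]
If $np\ge\log n$, then $\risk_\rho(\hat M_{\rm SVT})\to0$ whenever $\E|\Omega|/\big(n\rho\log(1+\rho)\big)\to\infty$.
\end{cor}
By the minimax lower bound of \citet{shah2019}, order $n\rho$ observations are necessary for any estimator. So efficiency costs only a logarithm in the sample size needed for consistency. We show next that it costs much more in accuracy.

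\subsection{Computational lower bounds}
Our first lower bound applies to all polynomial-time estimators. It rests on the planted clique conjecture \citep{jerrum1992,alon1998}.

\begin{assumption}[Planted clique]\label{ass:clique}
For every $\varepsilon\in(0,1/2)$, no randomized polynomial-time test distinguishes, with both error probabilities tending to zero, the random graph $G(n,1/2)$ from the same graph with a clique planted on $\lfloor n^{1/2-\varepsilon}\rfloor$ uniformly chosen vertices.
\end{assumption}

\begin{thm}[Hardness for two summands]\label{thm:clique}
Suppose Assumption~\ref{ass:clique} holds and $p=1$. For every $\delta>0$, every randomized polynomial-time estimator satisfies $\risk_2(\hat M)>n^{-1/2-\delta}$ for infinitely many $n$. This remains true if the supremum in the risk is restricted to the matrices of Example~\ref{ex:blocks}.
\end{thm}
Discarding entries at random extends the theorem to any fixed rational $p$. Thus the optimal polynomial-time exponent is exactly $1/2$ for every fixed $\rho\ge2$, whereas it is at least $5/6$ for $\rho=1$. The theorem also applies to any other model that contains Example~\ref{ex:blocks}.

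\begin{example}[Statistical seriation]
\citet{flammarion2019} consider matrices whose columns all become unimodal after one permutation of the rows. For bounded square matrices and sub-Gaussian noise, the minimax rate is $n^{-2/3}$ up to logarithms. When the columns become monotone, this rate is attained in polynomial time \citep{pilliat2024}. Sorting the rows of Example~\ref{ex:blocks} by label makes every column unimodal. Under Assumption~\ref{ass:clique}, the minimax rate of the unimodal model is therefore unattainable in polynomial time.
\end{example}

Our second lower bound tracks all three parameters. It is stated for low-degree polynomials, a standard proxy for efficient estimation \citep{schramm2022}.

\begin{defn}[Degree of an estimator]
An estimator has \emph{degree at most $D$} if, for every value of $\Omega$, each entry of $\hat M$ is a real polynomial of degree at most $D$ in $(Y_e)_{e\in\Omega}$. The coefficients may depend arbitrarily on $\Omega$, $n$, $p$ and $\rho$.
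\end{defn}

\begin{thm}[Low-degree lower bound]\label{thm:degree}
For all $n\ge4$, $\rho\ge2$, $p\in(0,1]$ and $D\ge1$, there is a prior on $\cP(\rho)$ under which every estimator of degree at most $D$ satisfies
\[
\frac1{n^2}\E\|\hat M-M\|_F^2\ \ge\ \frac{1}{216\,(D+1)^{60}}\left(1\wedge\sqrt{\frac{\rho\wedge\sqrt n}{np}}\right).
\]
\end{thm}
For polylogarithmic $D$, Theorems~\ref{thm:upper} and~\ref{thm:degree} match up to logarithms whenever $2\le\rho\le\sqrt n$. They also match for every $\rho\ge2$ when $p\le1/\sqrt n$, because the last factor already equals one at $\rho=\sqrt n$. In the range $np<\log n$, which Theorem~\ref{thm:upper} excludes, a constant estimator matches the lower bound up to logarithms. We have not optimized the power of $D$.

\section{Additional results and proofs}\label{sec:proofs}
Section~\ref{sec:tools} collects the tools concerning cumulants. Section~\ref{sec:mainproofs} proves the results in the order in which they were stated.

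\subsection{Cumulants and low-degree estimation}\label{sec:tools}
Joint cumulants are multilinear. They vanish when the arguments split into two nonempty independent families. In particular, a cumulant of order at least two is unchanged when a constant is added to an argument. We use two further classical identities.
\begin{itemize}[leftmargin=*]
\item \emph{Products} \citep{leonov1959}. For a family $(V_h)$ and a partition $\pi_0$ of its index set,
\begin{equation}\label{eq:LS}
\kappa\Big(\prod_{h\in P}V_h\colon P\in\pi_0\Big)=\sum_{\pi}\prod_{B\in\pi}\kappa(V_h\colon h\in B).
\end{equation}
The sum is over partitions $\pi$ whose only common coarsening with $\pi_0$ is the one-block partition.
\item \emph{Conditioning} \citep{brillinger1969}. For any random element $L$,
\begin{equation}\label{eq:total}
\kappa(V_h\colon h\in B)=\sum_{\sigma}\kappa\big(\kappa(V_h\colon h\in G\mid L)\colon G\in\sigma\big).
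\end{equation}
The sum is over all partitions $\sigma$ of $B$.
\end{itemize}
The use of \eqref{eq:total} in low-degree bounds for latent variable models follows \citet{even2025}.

A \emph{flow} on a bipartite multigraph, with values in a finite abelian group $\mathcal A$, assigns an element of $\mathcal A$ to each edge so that the values at every node sum to zero. The number of flows is
\begin{equation}\label{eq:flows}
|\mathcal A|^{\#\text{edges}-\#\text{nodes}+\#\text{components}}.
\end{equation}
Indeed, orienting all edges from one side to the other turns flows into circulations. These are freely determined by their values outside a spanning forest.

The next lemma is a version of the cumulant bound of \citet{schramm2022}. We include its short proof.

\begin{lem}\label{lem:SW}
Fix $\Omega$ and $\lambda\in(0,1]$. Let $X$ be a random binary matrix. Given $X$, let $Y_e\sim\textup{Bernoulli}((1+\lambda X_e)/3)$ independently for $e\in\Omega$. Fix an entry $e_0$, and put $x=X_{e_0}-\E X_{e_0}$ and $\kappa_\alpha=\kappa(x,(X_e)_{e\in\alpha})$. Every polynomial $F$ of degree at most $D$ in $(Y_e)_{e\in\Omega}$ satisfies
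\[
\E(F-x)^2\ge\E x^2-\sum_{\alpha\subseteq\Omega,\ 1\le|\alpha|\le D}\lambda^{2|\alpha|}\kappa_\alpha^2 .
\]
\end{lem}
\begin{proof}
Put $Z_e=(3Y_e-1)/\lambda$. Given $X$, these variables are independent, with means $X_e$ and variances at least $2/\lambda^2$. Each takes two values, so $F=f(Z)$ for a multilinear polynomial $f$ of degree at most $D$. Write $\partial_\alpha f$ for its mixed partial derivatives, and let $d_\alpha=\E\,\partial_\alpha f(X)$.

The terms of the expansion $f(Z)=\sum_\alpha\partial_\alpha f(X)\prod_{e\in\alpha}(Z_e-X_e)$ are orthogonal given $X$. By Jensen's inequality,
\[
\E F^2\ge\sum_\alpha\lambda^{-2|\alpha|}d_\alpha^2 .
\]
Next, expand a moment in cumulants and group the partitions by the block containing $x$. This gives
\[
\E\Big[x\prod_{e\in\beta}X_e\Big]=\sum_{\alpha\subseteq\beta}\kappa_\alpha\,\E\prod_{e\in\beta\setminus\alpha}X_e .
\]
Hence $\E[xF]=\E[xf(X)]=\sum_\alpha\kappa_\alpha d_\alpha$. The claim follows from $\kappa_\emptyset=0$ and
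$\lambda^{-2|\alpha|}d_\alpha^2-2\kappa_\alpha d_\alpha\ge-\lambda^{2|\alpha|}\kappa_\alpha^2$.
\end{proof}

\subsection{Proofs}\label{sec:mainproofs}

\subsubsection{Proofs of Propositions~\ref{prop:approx} and~\ref{prop:tiling}}
\begin{proof}[Proof of Proposition~\ref{prop:approx}]
Fix a summand $Q$ in \eqref{eq:model}, and let $s_i\in[0,n]$ be the sum of its $i$th row. Place row $i$ in the bin
\[
\left\lfloor\frac{\log(1+\rho s_i/n)}{\log(1+\eta)}\right\rfloor .
\]
Since $\log(1+\eta)\ge\eta/2$, the number of bins is at most $1+2\log(1+\rho)/\eta\le4\log(1+\rho)/\eta$.

The rows of $Q$ are totally ordered entrywise. Replace each row by a smallest row in its bin, and call the result $Q'$. Then $0\le Q'\le Q$, and the rank of $Q'$ is at most the number of bins. If $s_i'$ is the new row sum, then $1+\rho s_i/n\le(1+\eta)(1+\rho s_i'/n)$. Therefore
\[
s_i-s_i'\le\eta(s_i'+n/\rho)\le\eta(s_i+n/\rho).
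\]
Let $B=Q_1'+\cdots+Q_\rho'$, which has the required rank. Summing the last inequality over rows and summands yields
\[
\sum_e(M_e-B_e)\le\eta\Big(\sum_eM_e+n^2\Big)\le2\eta n^2 .
\]
Finally, $0\le M_e-B_e\le1$, so $(M_e-B_e)^2\le M_e-B_e$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tiling}]
For each tile $c$, define two matrices that vanish outside the tile. On the tile they equal
\[
\frac{\gamma-\beta}2+\beta\one\{z_i(c)\ge z_j(c)\}\qquad\text{and}\qquad
\frac{\gamma-\beta}2+\beta\one\{z_i(c)\le z_j(c)\}.
\]
By \eqref{eq:identity}, their sum on the tile is $\gamma+\beta X_{ij}$. For the first matrix, list the rows outside $R_c$ first, followed by the rows of $R_c$ by increasing label. List the columns outside $C_c$ first, followed by the columns of $C_c$ by decreasing label. The entries are then nondecreasing in both directions. For the second matrix, reverse both label orders.
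\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:cumulant}}
\begin{proof}
We expand the cumulant into terms, each of which is a label factor times a geometric factor. Both factors are bounded by counting flows.

\emph{Step 1: expansion.} Let $\omega=\exp(2\pi\mathrm i/q)$, and put $U_u(c,t)=\one\{c\in L_u\}\,\omega^{tz_u(c)}$. Since $L_i\cap L_j$ is a single point,
\begin{equation}\label{eq:fourier}
X_{ij}-\frac1q=\frac1q\sum_{c}\ \sum_{t\in\mathbb Z_q\setminus\{0\}}U_i(c,t)\,U_j(c,-t).
\end{equation}
Because $k\ge2$, we may center the entries and substitute \eqref{eq:fourier}. Each edge $e_l$ then carries a point $c_l$ and a nonzero frequency $t_l$. It contributes the product of two variables $U$, one for each of its two \emph{half-edges}.

Apply \eqref{eq:LS}, with $\pi_0$ the pairing of the $2k$ half-edges. Different vertices are independent. So a partition $\pi$ contributes only if each block consists of half-edges at one vertex. Call the blocks of $\pi$ \emph{copies}. Apply \eqref{eq:total} to each copy, conditioning on the line of its vertex. This gives a partition $\sigma$ that refines $\pi$. Call its blocks \emph{groups}.

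Labels at different points are independent. So the conditional cumulant of a group $G$ at vertex $u$ vanishes unless all its half-edges carry the same point $c$. In that case it equals
\[
\one\{c\in L_u\}\,\theta_G(t),\qquad\text{where}\quad\theta_G(t)=\kappa(\omega^{\pm t_hz}\colon h\in G).
\]
Here $z$ is uniform in $[q]$, $t_h$ is the frequency of the edge containing $h$, and the sign is $+$ for a row and $-$ for a column. Replacing $z$ by $z+1$ shows that $\theta_G(t)=0$ unless $\sum_{h\in G}t_h=0$ in $\mathbb Z_q$. The frequencies are nonzero, so we may assume that every group has at least two half-edges.

The edges $e_1,\ldots,e_k$ define a bipartite multigraph whose nodes are the groups. Call its components \emph{atoms}, and write $a(G)$ for the atom containing $G$. All edges of an atom $a$ must carry the same point $c_a$. The points of different atoms are unconstrained. We obtain
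\begin{equation}\label{eq:expansion}
\kappa(X_{e_1},\ldots,X_{e_k})=\sum_{(\pi,\sigma)}\Lambda_\sigma\,\Xi_{\pi,\sigma},
\end{equation}
where
\[
\Lambda_\sigma=q^{-k}\sum_{t_1,\ldots,t_k\neq0}\ \prod_{G\in\sigma}\theta_G(t),\qquad
\Xi_{\pi,\sigma}=\sum_{(c_a)}\ \prod_{B\in\pi}\kappa\big(\one\{c_{a(G)}\in L_B\}\colon G\in\sigma,\ G\subseteq B\big),
\]
and $L_B$ is the line of the vertex of $B$.

Fix a pair $(\pi,\sigma)$ with $w$ copies, $r$ groups and $A$ atoms. Then $v\le w\le r\le k$. In particular, the sum \eqref{eq:expansion} is empty if $v>k$. Form a second bipartite multigraph $\Gamma$ whose nodes are the copies and the atoms. It has one edge for each group, joining the copy and the atom that contain that group. The condition on $\pi$ in \eqref{eq:LS} makes $\Gamma$ connected. Its cycle rank satisfies
\begin{equation}\label{eq:mu}
0\le\mu:=r-w-A+1\le k-v .
\end{equation}

\emph{Step 2: the label factor.} A nonzero term of $\Lambda_\sigma$ requires $t$ to be a $\mathbb Z_q$-valued flow on the multigraph of groups. By \eqref{eq:flows}, there are $q^{k-r+A}$ flows. Also $|\theta_G(t)|\le|G|^{|G|}\le k^{|G|}$. Therefore
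\begin{equation}\label{eq:label}
|\Lambda_\sigma|\le k^{2k}q^{A-r}=k^{2k}q^{1-w-\mu}.
\end{equation}

\emph{Step 3: the geometric factor.} We claim that
\begin{equation}\label{eq:geometry}
|\Xi_{\pi,\sigma}|\le(3k)^k g^{2-w+\mu}.
\end{equation}
A copy with a single group contributes the factor $\Prob(c\in L_B)=1/g$, whatever $c$ is. If all copies have a single group, then connectivity forces $A=1$ and $\mu=0$. In that case $\Xi_{\pi,\sigma}=g^{2-w}$, and \eqref{eq:geometry} holds.

Now suppose some copy has at least two groups. If $g=1$, its factor is a cumulant of constants, so $\Xi_{\pi,\sigma}=0$. Assume therefore that $g$ is prime. Let $\Gamma'$ be $\Gamma$ with the single-group copies removed. These copies are leaves. Hence $\Gamma'$ is connected and has cycle rank $\mu$, and every atom meets an edge of $\Gamma'$. For the rest of this step, $G$ ranges over the edges of $\Gamma'$.

Write $c_a=(x_a,y_a)$ and $\psi(s)=\exp(2\pi\mathrm is/g)$. For a line $L$ with slope $m$ and intercept $b$,
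\[
\one\{c_{a(G)}\in L\}=\frac1g\sum_{s_G\in\F_g}\psi\big(s_G(y_{a(G)}-mx_{a(G)}-b)\big).
\]
The term $s_G=0$ is constant. Every copy in $\Gamma'$ gives a cumulant of order at least two, so this term may be dropped. Thus all $s_G$ are nonzero.

Next expand these cumulants by \eqref{eq:cumulant}. A term of the expansion divides the groups of each copy into \emph{parts} $P$, and takes an expectation over a separate, independent line $(m_P,b_P)$ for each part. The coefficients of the terms have total absolute value at most $k^k$. Fix one term. Together with the removed copies, it equals
\[
g^{-r}\sum_{s}\sum_{x,y\in\F_g^A}\ \prod_P\E\,\psi\Big(\sum_{G\in P}s_G(y_{a(G)}-m_Px_{a(G)}-b_P)\Big).
\]
Averaging over $b_P$ forces $\sum_{G\in P}s_G=0$ for each part, and hence for each copy. Summing over $y$ forces $\sum_{G\colon a(G)=a}s_G=0$ for each atom, and contributes $g^A$. So $s$ is a flow on $\Gamma'$, and there are at most $g^\mu$ choices of $s$.

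For a fixed flow $s$ with nonzero entries, the remaining sum is
\[
N(s)=\sum_{x\in\F_g^A}\prod_P\E\,\psi\Big(-m_P\sum_{G\in P}s_Gx_{a(G)}\Big)
=g^A\,\Prob\Big(\sum_{G\colon a(G)=a}s_G\,m_{P(G)}=0\text{ for all }a\Big),
\]
where $P(G)$ is the part containing $G$. Each slope has density at most $3$ with respect to the uniform law on $\F_g$, and there are at most $k$ parts. By the second expression, $N(s)$ is nonnegative and at most $3^k$ times its value for uniform slopes. By the first expression, that value is the number of $x\in\F_g^A$ satisfying
\begin{equation}\label{eq:kernel}
\sum_{G\in P}s_Gx_{a(G)}=0\qquad\text{for every part }P.
\end{equation}

Each solution of \eqref{eq:kernel} defines a second flow on $\Gamma'$, namely $G\mapsto s_Gx_{a(G)}$. Its values sum to zero at each copy by \eqref{eq:kernel}. They sum to zero at each atom because $s$ is a flow. This second flow determines $x$, since all $s_G$ are nonzero and every atom meets an edge. Hence \eqref{eq:kernel} has at most $g^\mu$ solutions. Altogether,
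\[
|\Xi_{\pi,\sigma}|\le k^k\cdot g^{A-r}\cdot g^\mu\cdot3^kg^\mu=(3k)^kg^{1-w+\mu},
\]
which implies \eqref{eq:geometry}.

\emph{Step 4: summation.} By \eqref{eq:mu}, \eqref{eq:label}, \eqref{eq:geometry} and $w\ge v$,
\[
|\Lambda_\sigma\Xi_{\pi,\sigma}|\le\frac{k^{2k}(3k)^k}{q}(gq)^{2-w}(g/q)^\mu
\le\frac{k^{5k}}q(gq)^{2-v}\max(1,g/q)^{k-v}.
\]
There are at most $(2k)^{4k}\le k^{8k}$ pairs $(\pi,\sigma)$ in \eqref{eq:expansion}, and the proposition follows.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
We use the following bound of \citet[Corollary 3.12 and Remark 3.13]{bandeira2016}, applied to the symmetric dilation. If an $n\times n$ matrix $W$ has independent centered entries with $|W_e|\le b$ and $\E W_e^2\le s^2$, then for an absolute constant $C_0$ and all $t\ge0$,
\[
\Prob\big(\|W\|_\op\ge C_0s\sqrt n+t\big)\le2n\exp\big(-t^2/(C_0b^2)\big).
\]
For $W=\tilde Y-M$ we may take $b=s^2=1/p$. Since $np\ge\log n$, a sufficiently large $C_1$ gives $\|W\|_\op\le\tau/2$ with probability at least $1-1/n$.

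On this event we use the usual argument for rank penalization \citep[see][]{bunea2011}. Let $\check M$ be the estimator before clipping, and let $\check r$ be its rank. It minimizes $\|\tilde Y-B\|_F^2+\tau^2\rank(B)$ over all matrices $B$. So for any $B$ of rank $r$,
\[
\|\check M-M\|_F^2+\tau^2\check r\le\|B-M\|_F^2+\tau^2r+2\langle W,\check M-B\rangle .
\]
The last term is at most
\[
\tau\sqrt{r+\check r}\,\|\check M-B\|_F\le\tau^2(r+\check r)+\tfrac12\|\check M-M\|_F^2+\tfrac12\|B-M\|_F^2 .
\]
Rearranging gives $\|\check M-M\|_F^2\le3\|B-M\|_F^2+4\tau^2r$.

Clipping does not increase the error, and it bounds the normalized loss by one on the exceptional event. Taking $B$ from Proposition~\ref{prop:approx}, we find that for every $\eta\in(0,1]$,
\[
\risk_\rho(\hat M_{\rm SVT})\le6\eta+\frac{16C_1^2\,\rho\log(1+\rho)}{\eta\,np}+\frac1n .
\]
Choose $\eta=\sqrt{\rho\log(1+\rho)/(np)}$ if this is at most one. Otherwise the claim holds because the risk is at most one.
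\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:clique}}
We hide the unknown clique among blocks that we plant ourselves. \citet{kothari2023} used this device for the exact recovery of several planted cliques. Here we need it under a bound on squared error only.

\begin{proof}
We may assume $\delta<1/2$. Suppose a polynomial-time estimator has risk at most $n^{-1/2-\delta}$ on the matrices of Example~\ref{ex:blocks}, for all large $n$. Put $K=\lfloor n^{1/2-\delta/2}\rfloor$ and $q=\lfloor n/(2K)\rfloor$. We construct a test for a planted clique of size $K$.

\emph{The test.} Split the vertices of the input graph into fixed left and right halves, of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. For each integer $a\in[K/3,2K/3]$, do the following.
\begin{enumerate}[leftmargin=*]
\item Extend the adjacency matrix between the halves to an $n\times n$ matrix by adding new rows and columns. Fill all new entries with independent fair bits.
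\item Among the new rows and new columns, choose $q-1$ blocks of size $a\times(K-a)$, with disjoint rows and disjoint columns. Set their entries to one.
\item Apply independent uniform permutations to the rows and the columns, run the estimator, and undo the permutations to obtain $\hat M$.
\item For each left vertex $i$, let $N_i$ be the set of right vertices $j$ with $\hat M_{ij}>3/4$.
\end{enumerate}
Report a clique if, for some $a$ and $i$, we have $|N_i|\ge K/4$ and at least $K/4$ left vertices are each adjacent to at least $90\%$ of $N_i$.

\emph{Without a clique.} A report yields sets of $s\ge K/4$ left vertices and $t\ge K/4$ right vertices with edge density at least $0.9$. By Hoeffding's inequality, such sets exist with probability at most
\[
\sum_{s,t\ge K/4}n^{s+t}\exp(-0.32\,st)=o(1).
\]

\emph{With a clique.} Let $I_1$ and $J_1$ be its left and right parts. With probability $1-o(1)$, we have $|I_1|\in[K/3,2K/3]$. Condition on such a value of $|I_1|$, and consider the run with $a=|I_1|$. Let $I_l\times J_l$, $2\le l\le q$, be the added blocks.

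After the random permutations, $(I_l,J_l)_{l\in[q]}$ is uniform among sequences of disjoint blocks of this size. Given the sequence, the input to the estimator has independent Bernoulli$(M_e)$ entries, with $M$ as in Example~\ref{ex:blocks}. The matrix $M$ does not depend on the order of the blocks. So the $q$ sets $I_l$ incur the same expected loss, and
\[
\E\,\frac1a\sum_{i\in I_1}\sum_{j\in[n]}(\hat M_{ij}-M_{ij})^2\le\frac{n^{3/2-\delta}}{qa}\lesssim n^{1/2-\delta}.
\]
By Markov's inequality, with probability $1-o(1)$ some $i\in I_1$ has squared row error at most $n^{1/2-3\delta/4}=o(K)$. Row $i$ of $M$ equals $1$ on $J_1$ and $1/2$ elsewhere. Each element of the symmetric difference $N_i\triangle J_1$ therefore contributes at least $1/16$ to this error, so $|N_i\triangle J_1|=o(K)$.

Both $I_1$ and $J_1$ have at least $K/3$ elements, and they are completely joined. Hence the test reports a clique for large $n$. Both error probabilities tend to zero, contradicting Assumption~\ref{ass:clique}.
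\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:degree}}
\begin{proof}
Let $\rho'=\rho\wedge\sqrt n\ge2$. Let $g$ be the largest integer that is one or a prime and satisfies $2g^2\le\rho'$. By Bertrand's postulate, $g\ge\sqrt{\rho'/8}$. Set
\[
q=\max\left\{2,\left\lceil\frac{\sqrt{2np}}g\right\rceil\right\},\qquad\lambda=(D+1)^{-30}.
\]
These choices give
\begin{equation}\label{eq:parameters}
\frac{2np}{(gq)^2}\le1,\qquad\max(1,g/q)^2\le\frac1p,\qquad\frac1q\ge\frac18\left(1\wedge\sqrt{\frac{\rho'}{np}}\right).
\end{equation}
The middle inequality uses $g^2\le\sqrt n$, which implies $g\sqrt p\le\sqrt{np}/g\le q$.

Draw $X$ from Example~\ref{ex:affine}, and let $M_e=(1+\lambda X_e)/3$. By Proposition~\ref{prop:tiling}, $M\in\cP(2g^2)\subseteq\cP(\rho)$. This is the prior.

Fix an entry $e_0$, and let $x=X_{e_0}-1/q$, so that $\E x^2=1/q-1/q^2$. For each $\Omega$, we can write $\hat M_{e_0}-M_{e_0}=\lambda(F-x)/3$ with $F$ of degree at most $D$. The set $\Omega$ is independent of $X$, and $\Prob(\alpha\subseteq\Omega)=p^{|\alpha|}$. Applying Lemma~\ref{lem:SW} and averaging over $\Omega$ gives
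\begin{equation}\label{eq:bayes}
\E(\hat M_{e_0}-M_{e_0})^2\ge\frac{\lambda^2}9\left(\frac1q-\frac1{q^2}-\Sigma\right),\qquad
\Sigma:=\sum_{1\le|\alpha|\le D}(p\lambda^2)^{|\alpha|}\kappa_\alpha^2 ,
\end{equation}
where $\alpha$ now ranges over subsets of $[n]\times[n]$.

Group the sets $\alpha$ by $k=|\alpha|+1$ and by the number $v$ of vertices touched by $e_0$ and $\alpha$ together. Proposition~\ref{prop:cumulant} applies whether or not $e_0\in\alpha$. It shows that only $2\le v\le k$ contribute. For given $k$ and $v$, there are at most $(2n)^{v-2}$ choices of the vertices outside $e_0$, and then at most $k^{2k}$ choices of $\alpha$. By Proposition~\ref{prop:cumulant} and \eqref{eq:parameters}, their total contribution to $\Sigma$ is at most
\[
(2n)^{v-2}k^{2k}\cdot(p\lambda^2)^{k-1}\cdot\frac{k^{26k}}{q^2}(gq)^{-2(v-2)}p^{-(k-v)}
=\frac{p\,k^{28k}\lambda^{2(k-1)}}{q^2}\left(\frac{2np}{(gq)^2}\right)^{v-2}
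\le\frac{k^{28k}\lambda^{2(k-1)}}{q^2}.
\]
There are fewer than $k$ values of $v$, and $k\le2(k-1)$. Hence
\[
\Sigma\le\frac1{q^2}\sum_{k=2}^{D+1}\big((D+1)^{58}\lambda^2\big)^{k-1}\le\frac1{q^2}\sum_{l\ge1}4^{-l}=\frac1{3q^2}.
\]
Since $q\ge2$, the right side of \eqref{eq:bayes} is at least $\lambda^2/(27q)$. This holds for every entry $e_0$. The last inequality in \eqref{eq:parameters} completes the proof.
\end{proof}

\section{Conclusion}
For square matrices of permutation-rank $\rho\ge2$, efficient estimation becomes consistent at essentially the information-theoretic sample size, but its error is the square root of the minimax error. The exponent of $n$ is optimal among all polynomial-time estimators under the planted clique conjecture. The joint dependence on $\rho$ and $p$ is proved optimal only against low-degree polynomials. One regime is not matched: when both $\rho>\sqrt n$ and $p>1/\sqrt n$, rows that share a line in our construction share too many tiles. Closing this regime, and treating very unbalanced rectangular matrices, remain open.

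\end{document}
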